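# Sparse Overcomplete Layers in Multi-Layer Convolutional Sparse Coding: Limits on the Effective Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Sulam, Papyan, Romano and Elad for the Multi-Layer Convolutional Sparse Coding (ML-CSC) model depend on the coherence of the effective dictionary, the product of all the layers. We study how small this coherence can be when the last layer is overcomplete and has $s$ non-zeros per filter. For random biregular sign layers with large $s$, fixed filter size and width tending to infinity, we find its exact order. Optimized over all preceding layers, it is $\Theta(s^{-k})$, where $k=1$ above redundancy $4$ and $k$ rises by one at each of the thresholds $4, 3, 9/4, 2, 16/9,\dots$ (the thresholds themselves are excluded). The lower bound extends to restricted isometry constants. For designed layers with exponentially long filters, no positive lower bound in terms of $s\ge2$ and the redundancy exists. With $m$ channels and any fixed integer redundancy of at least two, the optimal coherence for $s=2$ is $1/\log m$ up to a factor $O(\log\log m)$, and for $s=3$ it is polynomially small in $m$. On all these layers, the existing layer-wise coherence condition admits fewer than $(s+1)/2$ non-zeros per stripe.

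## I. Introduction

Much of the theory of sparse representations rests on one number, the mutual coherence of the dictionary. Its inverse says, up to a constant, how many atoms can be superposed while pursuit remains certified. In the convolutional setting this count applies locally, to each stripe of the representation [3].

Papyan, Romano and Elad [2] carried this theory to cascades of convolutional dictionaries, in order to explain the forward pass of a convolutional network. Their conditions involve the coherence of each layer. Sulam, Papyan, Romano and Elad [1] then proposed to estimate the deepest representation directly, through the product of all the layers. They obtained guarantees in terms of the coherence of this effective dictionary, and reported that it often falls with depth.

The same work argues that every layer after the first should have sparse filters. This conflicts with incoherence, since a sufficiently overcomplete matrix with $s$ non-zeros per column has coherence $\Omega(1/s)$ [4]. The reach of the approach in [1] therefore depends on whether the preceding layers can repair a sparse one. We ask three questions:

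1. Can the effective dictionary be far less coherent than its sparse last layer?
2. What is the best that the preceding layers can do for a random sparse layer, and would a restricted isometry analysis give more?
3. If the sparse layer may also be designed, is there any floor on the coherence?

Section II fixes the setting. Section III answers the first two questions for random biregular sign layers, with matching upper and lower bounds. Section IV shows that designed layers with very long filters reach any positive coherence with two non-zeros per filter, and nearly determines the width that this requires. Section V gives the consequences for pursuit and discusses related work, and Section VI concludes. All proofs are in the Appendix.

## II. Background

### A. The model and its guarantees

We consider one-dimensional circular signals of length $N$. A signal belongs to the ML-CSC model if $\mathbf x=\mathbf D_1\boldsymbol\gamma_1$ and $\boldsymbol\gamma_{i-1}=\mathbf D_i\boldsymbol\gamma_i$ for $2\le i\le L$, where each $\mathbf D_i$ is convolutional and $\|\boldsymbol\gamma_i\|_{0,\infty}\le\lambda_i$. Here $\|\cdot\|_{0,\infty}$ is the largest number of non-zeros in a stripe, the set of coefficients that contribute to one patch. The effective dictionaries are $\mathbf D^{(i)}=\mathbf D_1\cdots\mathbf D_i$.

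Let $\bar{\mathbf D}$ denote $\mathbf D$ with its columns normalized. The coherence $\mu(\mathbf D)$ is the largest off-diagonal magnitude in $\bar{\mathbf D}^T\bar{\mathbf D}$. The restricted isometry constant $\delta_\lambda(\mathbf D)$ is the least $\delta$ such that
$$\big|\|\bar{\mathbf D}\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\|\mathbf v\|_2^2\quad\text{whenever }\|\mathbf v\|_0\le\lambda .$$
If a column vanishes, we set both to one. For $\lambda\ge2$ we have $\delta_\lambda\le(\lambda-1)\mu$. Since $\|\mathbf v\|_{0,\infty}\le\|\mathbf v\|_0$, a lower bound on $\delta_\lambda$ also bounds the Stripe-RIP constant of [3], for any stripe length.

The stability of the projection onto the model [1, Thm. 4] assumes $\lambda_i<\frac12(1+1/\mu(\mathbf D^{(i)}))$ for all $i$. The guarantees for pursuit algorithms [1, Thms. 6, 7] assume a similar bound for $\mathbf D^{(L)}$, together with the layer-wise condition of [2],
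$$\lambda_i<\tfrac12\big(1+1/\mu(\mathbf D_i)\big),\qquad 1\le i\le L. \tag{1}$$

### B. Sparse layers and front ends

We write $\mathbf D^{(L)}=\mathbf A\mathbf S$, where $\mathbf S=\mathbf D_L$ is the *last layer* and $\mathbf A=\mathbf D^{(L-1)}$ is the *front end*. The layer $\mathbf S\in\mathbb R^{Nm\times N\rho m}$ has $\rho m$ filters over $m$ channels. We call $m$ its width and $\rho>1$ its redundancy. Each filter has at most $s$ non-zero *taps*, and each tap has a channel, a delay and a value.

Our lower bounds allow $\mathbf A$ to be any matrix, so they hold at every depth. Our constructions use $L=2$ with a dense first layer, as [1] permits, and take $N$ large compared with the filters. The front end matters only through its Gram matrix, and the following lemma lets us prescribe it.

**Lemma 1 (Realizing a Gram matrix).** *Let $\boldsymbol\Sigma(\tau)\in\mathbb R^{m\times m}$ vanish for $|\tau|>n$. Suppose that the symbol $\sum_\tau\boldsymbol\Sigma(\tau)e^{i\omega\tau}$ is positive semidefinite for all $\omega$, and that the diagonal of $\boldsymbol\Sigma(0)$ is at most $V$. For every $\eta>0$ there is a convolutional dictionary $\mathbf D_1$, with $m$ filters of length polynomial in $m$, $n$ and $V/\eta$, in which filter $u$ at position $\tau$ and filter $v$ at position $0$ have inner product within $\eta$ of $\Sigma_{uv}(\tau)$.*

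The proof is in Appendix A.

## III. Random Sparse Layers

### A. The optimal coherence

**Definition 1 (Random biregular layer).** Fix integers $t>s\ge2$ and $n\ge1$. For each $(u,j)\in[s]\times[t]$, fix a sign $\varepsilon_{uj}$ and a delay $0\le\tau_{uj}<n$, and draw an independent uniform permutation $\pi_{uj}$ of $[h]$. The channels are indexed by $[s]\times[h]$ and the filters by $[t]\times[h]$. For every $u$, filter $(j,i)$ has the tap $\varepsilon_{uj}/\sqrt s$ in channel $(u,\pi_{uj}(i))$ at delay $\tau_{uj}$.

This layer has width $m=sh$ and redundancy $\rho=t/s$. Every column has $s$ non-zeros and every row has $t$. "With high probability" will mean with probability tending to one as $h\to\infty$, all else being fixed.

The answer depends on the decreasing sequence
$$\rho_0=\infty,\qquad \rho_{2r-1}=\Big(1+\frac1r\Big)^2,\qquad \rho_{2r}=1+\frac2r\qquad(r\ge1).$$

**Theorem 1 (Optimal effective coherence of a random layer).** *Let $k\ge1$, and let $\rho$ be rational with $\rho_k<\rho<\rho_{k-1}$. There are constants $C,\delta,s_0>0$, depending only on $\rho$, such that a random biregular layer $\mathbf S$ with $s\ge s_0$ and $t=\rho s$ satisfies the following with high probability.*

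1. *Some convolutional $\mathbf D_1$, with filters of length $(mn)^{O_\rho(1)}$, achieves $\mu(\mathbf D_1\mathbf S)\le Cs^{-k}$.*
2. *Every matrix $\mathbf A$ has $\delta_{2t^k}(\mathbf A\mathbf S)\ge\delta$. In particular, $\mu(\mathbf A\mathbf S)\ge\frac{\delta}{2\rho^k}s^{-k}$.*

The proof is in Appendix D. The first cases are as follows.

| Redundancy | $(4,\infty)$ | $(3,4)$ | $(\frac94,3)$ | $(2,\frac94)$ | $(\frac{16}9,2)$ | $(\frac53,\frac{16}9)$ |
|---|---|---|---|---|---|---|
| Order of the optimal coherence | $s^{-1}$ | $s^{-2}$ | $s^{-3}$ | $s^{-4}$ | $s^{-5}$ | $s^{-6}$ |

Three comments are in order.

1. With high probability some two atoms of $\mathbf S$ overlap in exactly one entry, so $\mu(\mathbf S)\ge1/s$. Above redundancy four, no number of preceding layers improves on the order $1/s$.
2. Below redundancy four the gain is polynomial in $s$, and the exponent grows like $4/(\rho-1)$ as $\rho\to1$.
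3. Coherence loses only a constant factor here. The front end of part 1 gives a small isometry constant at sparsity of order $s^k$, and by part 2 no front end keeps it below $\delta$ beyond that order.

### B. The origin of the thresholds

Let $\mathbf X=\mathbf S^T\mathbf S$. For large $s$, its spectral distribution is close to the Marchenko–Pastur law $\sigma$. This law has mass $1-1/\rho$ at zero, and density $\sqrt{(b-x)(x-a)}/(2\pi\rho x)$ on
$$[a,b]=\big[(\sqrt\rho-1)^2,(\sqrt\rho+1)^2\big].$$
A front end with Gram matrix $f(\mathbf S\mathbf S^T)$ gives the effective Gram matrix $\mathbf Xf(\mathbf X)$. It can reweight $[a,b]$ freely, but cannot restore the mass at zero. If the reweighted law still has the first $k-1$ moments of $\sigma$, the correlations between atoms fewer than $k$ overlaps apart cancel, and those that remain have order $s^{-k}$. The next lemma, proved in Appendix B, is the dual form of this moment problem.

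**Lemma 2 (Moment thresholds).** *Let $\rho>1$ and $k\ge0$, and consider the non-zero polynomials $p$ of degree at most $k$ that are non-negative on $[a,b]$. If $\rho<\rho_k$, all of them have $\int p\,d\sigma>0$. If $\rho>\rho_k$, one of them has $\int p\,d\sigma<0$.*

### C. A limit for every estimator

Theorem 1 limits the guarantees that rely on coherence or on a small isometry constant. It does not exclude noiseless recovery at higher sparsity, for which expansion can suffice [5]. Stability in $\ell_2$, however, deteriorates for every method.

**Theorem 2 (Instability for every front end).** *Fix a rational $\rho>1$ and an integer $r\ge1$. For $s\ge s_0(\rho,r)$, a random biregular layer with $t=\rho s$ has the following property with high probability. Whenever $\mathbf D=\mathbf A\mathbf S$ has no zero column, there is $\mathbf v\neq\mathbf 0$ with*
$$\|\mathbf v\|_0\le2t^{2r},\qquad \|\bar{\mathbf D}\mathbf v\|_2^2\le\frac{4\rho^{1-r}}{\rho-1}\|\mathbf v\|_2^2 .$$

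The proof is in Appendix D. Write $\mathbf v$ as the difference of two $t^{2r}$-sparse codes, and observe the midpoint of their signals. On one of the two codes, any estimator has squared error at least $\frac14(\rho-1)\rho^{r-1}$ times the noise energy.

## IV. Designed Sparse Layers

The previous section suggests a universal floor that depends only on $s$ and $\rho$. There is no such floor, even for $s=2$.

**Theorem 3 (Vanishing coherence with two or three taps).** *There is an absolute constant $\vartheta\in(0,1)$ with the following property. Let $\rho\ge2$ be an integer, let $s\in\{2,3\}$, and suppose that*
$$g=\Big\lfloor\frac{\log(m/4)}{\log(13\rho)}\Big\rfloor\ge3 .$$
*There are a layer $\mathbf S$ of width $m$ and redundancy $\rho$, with $s$ taps equal to $1/\sqrt s$ in each filter, and a convolutional $\mathbf D_1$, such that $\mu(\mathbf S)=1/s$ and*
$$\mu(\mathbf D_1\mathbf S)\le\frac{2\ln g}{g-1}\quad(s=2),\qquad\quad \mu(\mathbf D_1\mathbf S)\le4\vartheta^{\,g-3}\quad(s=3).$$
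*The filters have length $\exp(O(\rho m\log m))$.*

The construction, given in Appendix E, uses weight sharing. With widely separated delays, the phases of the taps vary almost independently with the frequency. At rare frequencies the channels can then be excited so that the taps of nearly every filter cancel, and the first layer puts its energy there. Two different filters seldom escape cancellation together, so they are almost orthogonal. A filter can correlate with its own shift only through a cycle in the connection pattern, and we make all such cycles long.

For two taps, this is close to the best possible.

**Theorem 4 (A floor for two taps).** *Let $\mathbf S$ have width $m$, redundancy at least two, and at most two taps per filter, with arbitrary values and delays. For all large $N$ there is $\mathbf v\ne\mathbf 0$ with $\mathbf S\mathbf v=\mathbf 0$ and $\|\mathbf v\|_0\le12\log_2m+24$. Hence $\mu(\mathbf A\mathbf S)\ge1/(12\log_2m+24)$ for every $\mathbf A$.*

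The proof is in Appendix F. Let $\mu_s^\star(m,\rho)$ be the infimum of $\mu(\mathbf A\mathbf S)$ over all layers with these parameters and all convolutional front ends, with filters of any length. For a fixed integer $\rho\ge2$ and large $m$, the two theorems give
$$\frac{c}{\log m}\le\mu^\star_2(m,\rho)\le C\log\rho\,\frac{\log\log m}{\log m},\qquad \mu_3^\star(m,\rho)\le m^{-c/\log\rho},$$
with absolute constants $c,C>0$. Thus the width needed for coherence $\mu$ is at least exponential in $1/\mu$ with two taps, and polynomial with three.

The construction has two costs. Its filters are exponentially long. Also, if the first-layer filters have unit norm, the effective atoms have squared norm of the order of the coherence bound. Its role is to show which lower bounds are impossible.

## V. Consequences

### A. Pursuit

On the layers of Theorems 1 and 3, condition (1) forces $\lambda_L<(s+1)/2$. For $s\le3$ it admits a single non-zero per stripe.

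The hypotheses of [1, Thm. 4] impose a similar cap when they are combined with the dictionary sparsity condition of [1, Lemma 3], which implies $\lambda_{L-1}\ge s\lambda_L$. Suppose that $\mathbf A$ has unit-norm atoms. The Gram matrices of $\mathbf A\mathbf S$ and $\mathbf S$ then differ entrywise by at most $s\mu(\mathbf A)\le1/\lambda_L$. Therefore
$$\frac{\lambda_L/s-1}{\lambda_L+1}\le\mu(\mathbf A\mathbf S)<\frac1{2\lambda_L-1},$$
and so $\lambda_L<3s$. The gains above need a front end that is more coherent than these hypotheses allow.

The argument of [1] still applies to the last layer alone. Let $\mu=\mu(\mathbf D_1\mathbf S)$, measure stripes with respect to $\mathbf D_1\mathbf S$, and scale $\mathbf D_1$ so that the shortest effective atom has norm one. Take $\lambda_2\le1/(4\mu)$ and any $\lambda_1$. By [3], the Stripe-RIP constant of order $2\lambda_2$ is at most $(2\lambda_2-1)\mu\le1/2$. Under noise of norm at most $\mathcal E_0$, the projection onto the model lies within $2\mathcal E_0$ of the clean signal, so
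$$\|\hat{\boldsymbol\gamma}_2-\boldsymbol\gamma_2\|_2^2\le8\mathcal E_0^2,\qquad \|\hat{\boldsymbol\gamma}_1-\boldsymbol\gamma_1\|_2^2\le8\|\mathbf S\|_2^2\,\mathcal E_0^2 .$$
Without noise, Orthogonal Matching Pursuit on the normalized effective dictionary recovers $\boldsymbol\gamma_2$ exactly [3].

The admissible $\lambda_2$ thus has order $s^k$ for random layers, $\log m/\log\log m$ for two taps, and a power of $m$ for three. These are counts per effective stripe, and such stripes can be long. For random layers they need not be: a first layer of stride $2m$ attains the same bound with effective filters spanning $O_\rho(n)$ positions (Appendix A).

### B. Connection to related works

Later studies of the multi-layer model treat dense layers through an analysis prior [6], random sign patterns [7], and the coherence of a global frame attached to the architecture [8]. To our knowledge, none of them determines the best coherence of the product for a given sparse layer.

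The product $\mathbf A\mathbf S$ is a double-sparsity dictionary [9], and lowering coherence by a left factor goes back to optimized projections [10]. Cahill, Chen and Wang [11] showed that a left factor cannot always turn the null space property into restricted isometry. The closest lower bounds are those of Nelson and Nguyễn [4], for sparse matrices themselves, and of Guruswami, Manohar and Mosheiff [12], who found compressible vectors in the kernels of random biregular matrices. Theorem 1(2) and Theorem 2 hold for all left factors at once, however ill-conditioned. Theorem 1(1) and Theorem 3 show that the bound $\Omega(1/s)$ does not survive a left factor.

Kelner, Koehler, Meka and Rohatgi [13, Question 2.2] ask how many features are needed so that every sparse combination of correlated variables has correlation at least $\alpha$ with some feature. One feature can have this correlation with at most $2/\alpha^2$ members of a family of coherence $\alpha^2/2$. Theorem 3 therefore excludes any bound linear in the number of variables, already for two-sparse combinations and any fixed $\alpha>0$. It does not address polynomial bounds.

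Several of our tools are borrowed. Matching moments with non-backtracking polynomials is used by Banks, Mohanty and Raghavendra [14] for semidefinite programs on random regular graphs. The two-tap construction adapts the Hilbert space embedding of homology covers by Arzhantseva, Guentner and Špakula [15]. Building sparse kernel vectors from minors is standard for quasi-cyclic codes [16].

## VI. Conclusion

We have measured how far the coherence conditions of [1] can be relaxed for a sparse overcomplete last layer. For wide random biregular layers the limit is an exact power of the filter sparsity, and the gain disappears above redundancy four. For designed layers with long filters the sparsity alone sets no limit.

Some questions remain. Is the factor $\log\log m$ needed for two taps? Is there a polynomial lower bound in $m$ for three taps? What happens at the thresholds $\rho_k$? Finally, how short can the filters of Theorem 3 be made?

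## Appendix

### A. Realizing a Gram matrix

*Proof of Lemma 1.* By the matrix Fejér–Riesz theorem [17], a positive semidefinite $m\times m$ trigonometric polynomial of degree $n$ factors as $R^*R$, where $R$ is an $m\times m$ polynomial of degree at most $n$. Stack the real and imaginary parts of its coefficients. This gives a real convolution $\mathbf R$ with $2m$ output channels whose Gram matrix is $\boldsymbol\Sigma$. Each column has at most $2m(n+1)$ non-zeros, so its squared $\ell_1$ norm is at most $2m(n+1)V$.

Let $\mathbf C$ be a single-channel convolutional dictionary with $2m$ filters of length $n'$ and independent entries $\pm1/\sqrt{n'}$. Each off-diagonal inner product is $1/n'$ times a sum of at most $n'$ independent signs. Hoeffding's inequality and a union bound give a choice with $\mu(\mathbf C)=O(\sqrt{\log(mn')/n'})$. The Gram matrix of $\mathbf D_1=\mathbf C\mathbf R$ differs entrywise from $\boldsymbol\Sigma$ by at most $2m(n+1)V\mu(\mathbf C)$. This is below $\eta$ for a polynomially large $n'$. ∎

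If stride $2m$ is allowed, interleaving the output channels of $\mathbf R$ gives an exact realization whose filters span $n+1$ positions.

### B. The moment thresholds

The orthonormal polynomials of $\sigma$ satisfy $q_0=1$ and the classical recurrence [18]
$$xq_0=q_0+\sqrt\rho\,q_1,\qquad xq_d=\sqrt\rho\,q_{d-1}+(1+\rho)q_d+\sqrt\rho\,q_{d+1}\quad(d\ge1). \tag{2}$$
The variable $y=(x-1-\rho)/\sqrt\rho$ maps $[a,b]$ onto $[-2,2]$. In this variable, $yq_0=-\sqrt\rho\,q_0+q_1$ and $yq_d=q_{d-1}+q_{d+1}$.

*Proof of Lemma 2.* The case $k=0$ is trivial. By the Markov–Lukács theorem [19, §1.21], a polynomial of degree at most $k$ is non-negative on $[a,b]$ exactly when it is a sum of terms of the following forms:

- for $k=2r-1$, the terms $(2+y)v^2$ and $(2-y)w^2$, with $\deg v,\deg w<r$;
- for $k=2r$, the terms $(4-y^2)v^2$ and $w^2$, with $\deg v<r$ and $\deg w\le r$.

The terms in $w$ are also non-negative at $x=0$, so their integrals are positive unless $w=0$. For the other terms, write $v=\sum_dv_dq_d$ with $v_d=0$ for $d\ge r$.

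For odd $k$,
$$\int(2+y)v^2\,d\sigma=(1-\sqrt\rho)v_0^2+\sum_{d=0}^{r-1}(v_d+v_{d+1})^2 .$$
This is positive if $v_0=0$ and $v\ne0$. If $v_0=1$, the only constraint on the $r$ numbers $v_d+v_{d+1}$ is that their alternating sum is one. The minimum is therefore $1-\sqrt\rho+1/r$, which changes sign at $\rho=\rho_{2r-1}$.

For even $k$, we have $\int y^2v^2d\sigma=(v_1-\sqrt\rho v_0)^2+\sum_{d\ge0}(v_d+v_{d+2})^2$. Hence
$$\int(4-y^2)v^2\,d\sigma=(2-\rho)v_0^2+2\sqrt\rho\,v_0v_1+v_1^2+\sum_{d\ge0}(v_d-v_{d+2})^2 .$$
Again this is positive if $v_0=0$ and $v\neq0$. Let $v_0=1$, $\alpha=\lceil r/2\rceil$ and $\beta=\lfloor r/2\rfloor$. The terms of the sum with even $d$ have minimum $1/\alpha$. Given $v_1$, those with odd $d$ have minimum $v_1^2/\beta$; when $\beta=0$, they vanish and $v_1=0$. Minimizing over $v_1$ leaves
$$\frac{2\alpha+1}{\alpha}-\rho\,\frac{2\beta+1}{\beta+1}.$$
For both parities of $r$, this changes sign at $\rho=(r+2)/r=\rho_{2r}$. ∎

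### C. Properties of random layers

We use one elementary fact here and in Appendix F.

**Fact.** *In a multigraph with at most one cycle, at most two non-backtracking walks of a given length join two given vertices.*

Indeed, such a walk is determined by its length and by the direction in which it travels along the cycle.

Consider the bipartite graph of the non-zero entries of a random biregular layer $\mathbf S$. Let $\mathbf W_d(j,j')$ be the sum, over non-backtracking walks of length $2d$ from column $j$ to column $j'$, of the product of the signs on the walk. Then $\mathbf X=\mathbf I+\mathbf W_1/s$. Extending a walk by two steps gives
$$\mathbf W_d\mathbf W_1=\mathbf W_{d+1}+(t-2)\mathbf W_d+\frac{N_d}{N_{d-1}}\mathbf W_{d-1}\qquad(d\ge1),$$
where $N_0=1$ and $N_d=s(t-1)\big((s-1)(t-1)\big)^{d-1}$.

It follows that $\mathbf W_d/\sqrt{N_d}=q_{d,s}(\mathbf X)$ for a polynomial $q_{d,s}$ of degree $d$. The three-term recurrence of these polynomials has diagonal coefficients $1$ for $d=0$ and $1+(t-2)/s$ otherwise. Its off-diagonal coefficients are $\sqrt{N_d/N_{d-1}}/s$. As $s\to\infty$ with $t=\rho s$, it converges to (2). Thus, for every fixed polynomial $p$,
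$$p=\sum_d[p]_{d,s}\,q_{d,s},\qquad\text{with}\quad [p]_{d,s}\to\int pq_d\,d\sigma. \tag{3}$$

Call the $h$ columns that share a position and a first index $j\in[t]$ a *group*, and define groups of rows likewise. Let $\mathbf P$ and $\mathbf P'$ be the orthogonal projections that subtract the mean of each column group and each row group. Then $\mathbf S\mathbf P=\mathbf P'\mathbf S$, so $\mathbf P$ commutes with $\mathbf X$.

**Lemma 3 (Local and spectral structure).** *Fix a rational $\rho>1$, an integer $d_0\ge1$ and $\kappa>0$. For large $s$, the following hold with high probability, simultaneously for all $N$.*

1. *For $1\le d\le d_0$, all entries of $q_{d,s}(\mathbf X)$ have magnitude at most $2(s-1)^{-d}$.*
2. *For $0\le i\le d_0$, all diagonal entries of $\mathbf X^i\mathbf P$ are within $\kappa$ of $\int x^id\sigma$.*
3. *If a polynomial $p$ is non-negative on $[a-\kappa,b+\kappa]$ and $\mathbf G=\mathbf S^T\mathbf A^T\mathbf A\mathbf S$ for any $\mathbf A$, then $\operatorname{tr}(\mathbf G\,p(\mathbf X)\mathbf P)\ge0$.*

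*Proof.* (1) Forgetting positions is a covering map from the graph of $\mathbf S$ onto the graph that joins filters to their channels. In the latter graph, the expected number of subgraphs of bounded size with more edges than vertices is $O(1/h)$. So, with high probability, every ball of radius $2d_0$ in it has at most one cycle. Non-backtracking walks from a given vertex project injectively under a covering. The Fact then gives $|\mathbf W_d(j,j')|\le2$, while $N_d\ge(s-1)^{2d}$.

(2) By part 1 and (3), the diagonal of $\mathbf X^i$ is within $\kappa/2$ of $\int x^id\sigma$ for large $s$. The absolute column and row sums of $\mathbf S$ are $\sqrt s$ and $t/\sqrt s$, so $\|\mathbf X\|_2\le t$. Since $\|(\mathbf I-\mathbf P)\mathbf e_j\|_2^2=1/h$, the diagonal of $\mathbf X^i(\mathbf I-\mathbf P)$ lies in $[0,t^i/h]$.

(3) At frequency $\omega$, the layer acts as
$$\mathbf S(\omega)=s^{-1/2}\sum_{u,j}\varepsilon_{uj}e^{i\omega\tau_{uj}}\,\mathbf e_u\mathbf e_j^T\otimes\boldsymbol\Pi_{uj},$$
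where $\boldsymbol\Pi_{uj}$ is the matrix of $\pi_{uj}$. We use the theorem of Bordenave and Collins [20, Thm. 3 and §6]. Take any fixed polynomial, with matrix coefficients, in independent uniform permutation matrices and their adjoints, restricted to zero-sum vectors. Its norm converges in probability to the norm of the same polynomial in the generators of the free group, acting by the regular representation.

In this limit, $\sqrt s\,\mathbf S(\omega)$ is the biadjacency operator of a union of $(s,t)$-biregular trees. The edges carry phases, which diagonal unitaries remove. On the vertices of degree $t>s$, the squared adjacency operator of such a tree has spectrum $s+t-2+[-2,2]\sqrt{(s-1)(t-1)}$ [21]. Hence, on vectors with zero group means,
$$\Big\|\mathbf S(\omega)\mathbf S(\omega)^*-\frac{s+t-2}{s}\mathbf I\Big\|_2\longrightarrow\frac{2\sqrt{(s-1)(t-1)}}{s}\quad\text{in probability.}$$
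The left side is Lipschitz in $\omega$, uniformly in $h$, so a finite net makes the convergence uniform in $\omega$. For large $s$, the spectrum of $\mathbf S\mathbf S^T$ on the range of $\mathbf P'$ therefore lies in $[a-\kappa,b+\kappa]$ with high probability. Then
$$\operatorname{tr}(\mathbf G\,p(\mathbf X)\mathbf P)=\operatorname{tr}\big(\mathbf A^T\mathbf A\cdot\mathbf S\mathbf S^Tp(\mathbf S\mathbf S^T)\mathbf P'\big)\ge0,$$
because both factors are positive semidefinite. ∎

### D. Bounds for random layers

*Proof of Theorem 1(1).* Let $\mathcal K\subset\mathbb R^k$ be the convex cone of vectors $\big(\int xfq_d\,d\sigma\big)_{d=0}^{k-1}$, where $f$ ranges over sums of squares of polynomials. We claim that $(1,0,\dots,0)$ is an interior point of $\mathcal K$.

If it is not, separation gives a non-zero $p=\sum_{d<k}c_dq_d$ with $\int p\,d\sigma=c_0\le0$ and $\int xfp\,d\sigma\ge0$ for every square $f$. The measure $x\,d\sigma$ has support $[a,b]$, so polynomial approximation shows that $p\ge0$ there. As $\rho<\rho_{k-1}$, this contradicts Lemma 2.

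Choose sums of squares $f_0,\dots,f_k$ whose vectors are the vertices of a simplex with $(1,0,\dots,0)$ in its interior. By (3), for large $s$ this point is also a convex combination of the vectors $([xf_i]_{d,s})_{d<k}$. Let $f$ be the same convex combination of the $f_i$. Then
$$\mathbf Xf(\mathbf X)=\mathbf I+\sum_{d=k}^{d_0}[xf]_{d,s}\,q_{d,s}(\mathbf X),$$
where $d_0$ and the coefficients are bounded in terms of $\rho$. By Lemma 3(1), this matrix differs entrywise from $\mathbf I$ by $O_\rho(s^{-k})$.

The convolution $\boldsymbol\Sigma=f(\mathbf S\mathbf S^T)$ has a positive semidefinite symbol, bandwidth at most $d_0n$ and norm $s^{O_\rho(1)}$. It satisfies $\mathbf S^T\boldsymbol\Sigma\mathbf S=\mathbf Xf(\mathbf X)$. Apply Lemma 1 with $\eta=s^{-k-1}$. The columns of $\mathbf S$ have $\ell_1$ norm $\sqrt s$, so the Gram matrix of $\mathbf D_1\mathbf S$ is entrywise within $s^{-k}$ of $\mathbf Xf(\mathbf X)$. ∎

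For the two lower bounds we may assume that $\mathbf A\mathbf S$ has no zero column. Let $\mathbf G$ be its Gram matrix and $\boldsymbol\Lambda$ the diagonal part of $\mathbf G$. Summing over unordered pairs within a group, we have
$$\mathbf P=\frac1h\sum_{\{j,j'\}}(\mathbf e_j-\mathbf e_{j'})(\mathbf e_j-\mathbf e_{j'})^T, \tag{4}$$
and the same holds for $\mathbf P'$.

*Proof of Theorem 1(2).* Since $\rho>\rho_k$, Lemma 2 gives a polynomial of degree at most $k$ that is non-negative on $[a,b]$ and has negative integral. Adding a small constant and rescaling, we obtain $p=\sum_{i\le k}c_ix^i$ that is positive on $[a,b]$ and has $\int p\,d\sigma=-1$. Choose $\kappa\le1$ so that $p\ge0$ on $[a-\kappa,b+\kappa]$ and $\kappa\sum_i|c_i|\le1/2$.

Let $\lambda=2t^k$ and $\delta_\lambda=\delta_\lambda(\mathbf A\mathbf S)$. Every $\lambda$-sparse $\mathbf v$ satisfies $|\mathbf v^T(\mathbf G-\boldsymbol\Lambda)\mathbf v|\le\delta_\lambda\mathbf v^T\boldsymbol\Lambda\mathbf v$. Now
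$$\mathbf X^{2l}\mathbf P=\mathbf X^l\mathbf P\mathbf X^l,\qquad \mathbf X^{2l+1}\mathbf P=\mathbf X^l\mathbf S^T\mathbf P'\mathbf S\mathbf X^l,$$
and each multiplication by $\mathbf S$ or $\mathbf S^T$ enlarges a support by a factor of at most $t$. By (4), each $\mathbf X^i\mathbf P$ with $i\le k$ is therefore a sum of matrices $\mathbf v\mathbf v^T$ with $\|\mathbf v\|_0\le\lambda$. Hence
$$|\operatorname{tr}(\mathbf G\mathbf X^i\mathbf P)-\operatorname{tr}(\boldsymbol\Lambda\mathbf X^i\mathbf P)|\le\delta_\lambda\operatorname{tr}(\boldsymbol\Lambda\mathbf X^i\mathbf P).$$
Put $C_p=\sum_i|c_i|(1+\int x^id\sigma)$. Parts 2 and 3 of Lemma 3 give
$$0\le\operatorname{tr}(\mathbf G\,p(\mathbf X)\mathbf P)\le\big(-\tfrac12+\delta_\lambda C_p\big)\operatorname{tr}\mathbf G .$$
So $\delta_\lambda\ge1/(2C_p)$, a constant that depends only on $\rho$. ∎

*Proof of Theorem 2.* Let $T_r$ be the Chebyshev polynomial of degree $r$. With $y$ as in Appendix B, set $w(x)=T_r(y(x)/2)/T_r(y(0)/2)$. The denominator has magnitude $(\rho^{r/2}+\rho^{-r/2})/2$, so $4\rho^{-r}-w^2>0$ on $[a,b]$. Also $w(0)=1$, so $\int w^2d\sigma>1-1/\rho$. For small $\kappa$, parts 3 and 2 of Lemma 3 give
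$$\operatorname{tr}(\mathbf G\,w(\mathbf X)^2\mathbf P)\le4\rho^{-r}\operatorname{tr}\mathbf G,\qquad \operatorname{tr}(\boldsymbol\Lambda\,w(\mathbf X)^2\mathbf P)\ge(1-1/\rho)\operatorname{tr}\mathbf G .$$
By (4), some non-zero $\mathbf u=w(\mathbf X)(\mathbf e_j-\mathbf e_{j'})$ satisfies $\mathbf u^T\mathbf G\mathbf u\le\frac{4\rho^{1-r}}{\rho-1}\mathbf u^T\boldsymbol\Lambda\mathbf u$. It has at most $2t^{2r}$ non-zeros. Take $\mathbf v=\boldsymbol\Lambda^{1/2}\mathbf u$. ∎

### E. Construction of the designed layers

*Proof of Theorem 3.*

**Step 1: the connection pattern.** We assign to each of $\rho m$ filters a set of $s$ channels, so that every cycle of the channel–filter incidence graph contains at least $g$ filters. Add the filters one at a time. At every stage, more than $m/2$ channels are used by fewer than $6\rho$ filters, and we choose only among these.

Say that two channels are one step apart if they share a filter. At most $(13\rho)^g\le m/4$ channels lie within $g$ steps of a given one. We can therefore pick $s\le3$ eligible channels that are pairwise more than $g$ steps apart, and the new filter creates no short cycle.

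Let $E$ be the set of pairs $(u,j)$ with channel $u$ in filter $j$. Each pair carries one tap of value $1/\sqrt s$. Two filters share at most one channel, and some two share one. So $\mu(\mathbf S)=1/s$ for any choice of delays.

**Step 2: random phases.** Define lengths $\ell_u=1$ if $s=2$. If $s=3$, let the $\ell_u$ be independent and uniform on $[1,2]$. In that case the lengths in a filter $j=\{u_1,u_2,u_3\}$ almost surely form a triangle. So there are unique angles $\phi_j\in(0,\pi)$ and $\psi_j$ modulo $2\pi$ with
$$\ell_{u_1}+\ell_{u_2}e^{i\phi_j}+\ell_{u_3}e^{i\psi_j}=0 .$$
The angles and the two side ratios are smooth functions of each other, so $(\phi_j,\psi_j)$ has a density. Its non-trivial Fourier coefficients have modulus below one and tend to zero. Using $\cos^2x=(1+\cos2x)/2$, we conclude that
$$\vartheta^2:=\sup_{(p,q)\in\mathbb Z^2\setminus\{0\}}\mathbb E\,|\cos(p\phi_j+q\psi_j)|<1 .$$

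Put $\epsilon=\ln g/(g-1)$ if $s=2$, and $\epsilon=\min\{1,2\vartheta^{g-3}\}$ if $s=3$. Given the lengths, each filter $j$ independently draws unit complex numbers $(\theta_{uj})_{u\in j}$ as follows.

- With probability $\epsilon$ the filter is *open*, and the $\theta_{uj}$ are independent and uniform.
- Otherwise they equal $(1,-1)$ if $s=2$, and $(1,e^{\pm i\phi_j},e^{\pm i\psi_j})$ with one common fair sign if $s=3$.

With further independent uniform phases $\zeta_u$ and $\xi_j$, define
$$Y_u=\ell_u\zeta_u,\qquad Z_{uj}=\bar\zeta_u\xi_j\theta_{uj},\qquad F_j=\sum_{u\in j}Y_uZ_{uj}=\xi_j\sum_{u\in j}\ell_u\theta_{uj}.$$
Then $F_j=0$ unless $j$ is open, and $\mathbb E|F_j|^2=\epsilon\nu$, where $\nu=2$ for $s=2$ and $\nu=7$ for $s=3$.

**Step 3: the correlations.** For $\alpha\in\mathbb Z^E$, write $Z^\alpha=\prod_eZ_e^{\alpha_e}$. We claim that
$$\big|\mathbb E[F_j\bar F_{j'}Z^\alpha]\big|\le\epsilon^2\nu\qquad\text{unless }j=j'\text{ and }\alpha=0. \tag{5}$$
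If $j\neq j'$, both filters are open with probability $\epsilon^2$. The Cauchy–Schwarz inequality on that event gives (5).

Now let $j=j'$ and $\alpha\ne0$. The factor $|F_j|^2$ does not depend on $\zeta$ or $\xi$. Averaging over these phases gives zero unless $\alpha$ sums to zero at every channel and at every filter. In that case the support of $\alpha$ has no vertex of degree one. It therefore contains a cycle, and this cycle has at least $g$ filters.

Given the lengths, the expectation is a product over the filters. The factor of $j$ has modulus at most $\epsilon\sum_{u\in j}\ell_u^2$, and every other factor has modulus at most one. For a filter $l\ne j$ on the cycle, $\alpha$ is non-zero on $l$, so the open case contributes nothing to its factor.

If $s=2$, each such factor has modulus $1-\epsilon$. The expectation is then at most $\epsilon\nu(1-\epsilon)^{g-1}\le\epsilon\nu/g\le\epsilon^2\nu$ in modulus.

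If $s=3$, each such factor has modulus at most $|\cos(\alpha_{u_2l}\phi_l+\alpha_{u_3l}\psi_l)|$. The pair $(\alpha_{u_2l},\alpha_{u_3l})$ is non-zero, because the three entries at $l$ sum to zero. Take $g-1$ consecutive filters on the cycle, keep every second one, and discard $j$. At least $(g-3)/2$ filters remain. No two of them share a channel, since that would close a cycle with fewer than $g$ filters. Their angles are thus independent, and the expectation has modulus at most $12\epsilon\vartheta^{g-3}\le2\epsilon\nu\vartheta^{g-3}$. It is also at most $\epsilon\nu$. This proves (5).

**Step 4: finite filters.** For an integer $B$, let $\Psi(\alpha)=\prod_e(1-|\alpha_e|/B)_+$ and
$$K_{uv}(\alpha)=\Psi(\alpha)\operatorname{Re}\mathbb E[Y_u\bar Y_vZ^\alpha].$$
The kernel $K_{uv}(\alpha-\alpha')$ is the entrywise product of two positive semidefinite kernels: the Fejér window, and the real part of the Gram matrix of the variables $Y_uZ^\alpha$. Since $K$ has finite support, its symbol is positive semidefinite on the whole torus.

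Number the taps $e=0,\dots,|E|-1$, and give tap $e$ the delay $\tau_e=(2B+1)^e$. This defines $\mathbf S$. The homomorphism $\iota(\alpha)=\sum_e\alpha_e\tau_e$ is injective on the integer points of $[-B,B]^E$. Set $\Sigma_{uv}(\tau)=\sum_{\iota(\alpha)=\tau}K_{uv}(\alpha)$. The symbol of $\boldsymbol\Sigma$ at $\omega$ equals that of $K$ at $(\omega\tau_e)_e$, so Lemma 1 applies to $\boldsymbol\Sigma$.

The entry of $s\,\mathbf S^T\boldsymbol\Sigma\mathbf S$ for filter $j$ at position $\tau$ and filter $j'$ at position $0$ is
$$\sum_{\iota(\alpha)=\tau}H_{jj'}(\alpha),\qquad H_{jj'}(\alpha)=\sum_{u\in j,\,v\in j'}K_{uv}(\alpha+\mathbf e_{uj}-\mathbf e_{vj'}).$$
The function $H_{jj'}$ is supported in $[-B,B]^E$. So at most one $\alpha$ contributes, and it is $\alpha=0$ exactly when $\tau=0$. Changing one coordinate by one changes $\Psi$ by at most $1/B$, and $|Y_u|\le2$. Therefore
$$\big|H_{jj'}(\alpha)-\Psi(\alpha)\operatorname{Re}\mathbb E[F_j\bar F_{j'}Z^\alpha]\big|\le72/B .$$

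Take $\mathbf D_1$ from Lemma 1, with $B$ and $\eta$ chosen so that $72/B+9\eta\le\epsilon^2\nu/3$. By (5), the Gram matrix of $\sqrt s\,\mathbf D_1\mathbf S$ has diagonal entries at least $\frac23\epsilon\nu$ and off-diagonal magnitudes at most $\frac43\epsilon^2\nu$. Hence $\mu(\mathbf D_1\mathbf S)\le2\epsilon$.

Finally, $B$ and $1/\eta$ can be taken polynomial in $m$, and $|E|\le3\rho m$. All filters therefore have length $\exp(O(\rho m\log m))$. ∎

### F. The floor for two taps

*Proof of Theorem 4.* Pad every filter to two taps, using taps of value zero. View the filters as the edges of a multigraph on the channels, with loops allowed.

Repeatedly delete vertices of degree at most two. If this removed every vertex, there would be at most $2(m-1)+1<2m$ edges. So some subgraph has minimum degree at least three.

Let $r=\lceil\log_2m\rceil+1$. At least $3\cdot2^{r-1}\ge3m$ non-backtracking walks of length $r$ start at any vertex of this subgraph, so three of them have the same endpoint. By the Fact of Appendix C, their union has at least two independent cycles. Deleting edges, we obtain a connected subgraph $\mathcal H$ with at most $3r$ edges and exactly one vertex fewer than it has edges. Its cycle space has dimension two, so it has four edge sets with all degrees even.

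In the $z$-domain, the filters of $\mathcal H$ form a polynomial matrix with more columns than rows. Apply Cramer's rule to a minimal set of columns that is dependent over $\mathbb R(z)$. This gives a non-zero kernel vector whose non-zero entries are minors, up to sign.

A term in the expansion of a minor selects one tap from each of its columns, using each of its rows once. It is thus an orientation of those edges with prescribed in-degrees. Two such orientations differ on an edge set with all degrees even, and this set determines one from the other. Each minor therefore has at most four monomials.

The coefficients of the kernel vector form a vector $\mathbf v$ with $\mathbf S\mathbf v=\mathbf 0$ and $\|\mathbf v\|_0\le12r\le12\log_2m+24$. It is non-zero once $N$ exceeds the degrees of the minors. For every $\mathbf A$ we then have $\delta_{12r}(\mathbf A\mathbf S)\ge1$, and so $\mu(\mathbf A\mathbf S)\ge1/(12r)$. ∎
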